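# On Light Spanners in a Semi-Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feigenbaum, Kannan, McGregor, Suri and Zhang showed that one semi-streaming pass over a weighted graph yields a minimum spanning tree, and also a spanner of logarithmic stretch. We ask whether one pass can yield a single subgraph that is good in both senses, as the greedy algorithm does on sorted input. We show that it can. For a connected n-vertex graph with positive weights, whose edges are inserted in arbitrary order, we give a deterministic one-pass algorithm that uses O(n log³ n) words. It outputs an O(log n)-spanner with O(n) edges whose weight is a constant times that of a minimum spanning tree. For this weight the stretch is asymptotically optimal, even offline. More generally, for 1 ≤ k ≤ log n/log log n and ρ ≥ 2, we use O(n^{1+1/k} log² n) words to obtain O(ρn) edges, O(ρ) times the weight of the tree, and stretch O(k log(2k) + log_ρ n).

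## 1 Introduction

A spanner is a subgraph that preserves distances up to a factor called its stretch. Its cost is measured by its number of edges and by its *lightness*, which is its weight divided by that of a minimum spanning tree. The greedy algorithm of Althöfer et al. [2] scans the edges by increasing weight and keeps those that have no short detour. With stretch Θ(log n), it keeps O(n) edges and has constant lightness [9, 15].

The greedy algorithm makes one pass, but it needs sorted input. Feigenbaum et al. [13] noted this obstacle when they introduced the semi-streaming model. They avoided it by grouping the weights geometrically and building an unweighted spanner for each group. This preserves distances but gives up lightness, because a heavy edge is kept even when light edges make it useless. They observed separately that one pass finds a minimum spanning tree. *Can one pass over an unsorted stream give logarithmic stretch and constant lightness together?*

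Later work improved their spanner in other respects. Baswana [5] and Elkin [10] reduced the time per edge, and handled weighted graphs by sorting. Jin et al. [17] removed the dependence of the space on the range of the weights. Elkin and Solomon [12] construct light spanners in a streaming model, but they use a sorting pass and two further passes. We know of no work on lightness in a single unsorted pass.

The difficulty is that light edges may arrive last, after most heavy edges have been forgotten. One can run the greedy algorithm on the stored edges, but then the two stretches multiply. A forgotten edge has a stored detour of about log n/log log n edges, and each of these may be replaced by a detour of about log n edges. Constant lightness then comes with stretch O(log² n/log log n).

We thin the stored graph so that a detour pays the large stretch once, rather than once per edge. Our main result is a deterministic one-pass algorithm for connected graphs with positive weights. It uses O(n log³ n) words and achieves stretch O(log n), with O(n) edges and constant lightness. For 0 < δ ≤ 1, we also obtain lightness 1 + δ with stretch O((log n)/δ). Both results come from a general tradeoff among space, lightness and stretch. The tradeoff is optimal up to constants when the lightness is small, and leaves a gap when it is large (Section 4).

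Two lines of earlier work underlie the proof. The first studies spanners that treat paths better than single edges [6, 11, 19, 20]. The closest result is that of Ben-Levy and Parter [6], whose sparse unweighted spanners have multiplicative error O(log^ε n) and additive error O_ε(log n) for fixed ε > 0. We need multiplicative error O(log log n), together with constant lightness. Gitlitz, Neiman and Spence [16] construct light near-additive spanners, but with a much larger additive term. Section 3.2 borrows the pivots and doubly exponential thresholds of Thorup and Zwick [20]. It differs from their construction in letting the radius grow by a factor of only slightly more than two per level.

The second line charges added edges to a potential derived from the minimum spanning tree [8, 9, 18]. Lemma 7 is a short version of that argument, adapted to our algorithm.

## 2 Preliminaries

Throughout, G = (V, E) is a connected graph on n ≥ 4 vertices with positive edge weights w. We write w(H) for the weight of a subgraph H and d_H for its shortest-path distance. Logarithms are binary unless a base is shown.

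**Definition 1.** A spanning subgraph H is a *t-spanner*, or has *stretch* t, if d_H(u, v) ≤ t · d_G(u, v) for all u, v. Its *lightness* is w(H)/w(T), where T is a minimum spanning tree of G.

To prove stretch t, it suffices to show that d_H(u, v) ≤ t · w(u, v) for every edge (u, v).

**Definition 2.** A *one-pass algorithm* receives each edge once, with its weight, in adversarial order. It then computes its output from its memory. A *word* holds O(log n) bits, a weight, or the weight of a path.

When a word has polylog n bits, an algorithm using n · polylog n words is a semi-streaming algorithm in the sense of [13]. Our space bounds include the computation after the pass.

An edge has *class* i if its weight lies in (8^{i−1}, 8^i]. We use the Moore bound: a graph on m vertices with no cycle of length at most 2k has O(m^{1+1/k}) edges [1].

## 3 Light Spanners

Fix an integer k with 1 ≤ k ≤ log n/log log n. Put

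Δ = ⌈n^{1/k}⌉ and J = ⌈log k⌉.

Then k ≤ log n ≤ Δ and k ≤ 2^J < 2k.

### 3.1 Reading the Stream

The pass combines the spanner and spanning-tree algorithms of [13]. As in [17], we contract very light edges so that the space does not depend on the range of the weights.

Let P(θ) be the partition of V into the components formed by the edges seen so far that have weight at most θ. A minimum spanning forest of the edges seen so far determines every P(θ).

**Algorithm 1 (Summary).** Maintain a forest T and, for each class i, a set E_i. All are initially empty. When an edge e of class i arrives:

1. Add e to T. If this closes a cycle, remove a heaviest edge of the cycle.
2. Consider E_i with the parts of P(8^i/n) contracted. Add e to E_i unless its ends are at most 2k − 1 edges apart in this graph.
3. For every j, remove from E_j the edges inside a part of P(8^j/n), and all but one of the edges between any two parts.

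After the pass, T is a minimum spanning tree. An *i-step* is either an edge of E_i or a pair of vertices at distance at most 8^i in T.

**Lemma 1.** *Algorithm 1 stores O(n^{1+1/k} log² n) edges at all times. After the pass, the ends of every class-i edge of G are joined by a walk of at most 4k i-steps.*

*Proof.* Once a class-i edge has been processed, its ends are at most 2k − 1 edges apart in the contracted graph of E_i. Further contractions preserve this, and so does the removal of loops and parallel edges. Two vertices in one part of P(8^i/n) are at distance at most 8^i in T. So the walk needs at most 2k − 1 edges and at most 2k steps inside parts.

For the space bound, fix a moment between two arrivals. Inside each part of P(8^i), choose a largest part of P(8^i/n). Call the other parts, and their vertices, *i-small*. Let n_i be the number of i-small vertices.

Every edge of E_i lies inside a part of P(8^i) and has an i-small end. By step 3, at most n_i of these edges have only one such end. By step 2, E_i has no cycle of length at most 2k, so O(n_i^{1+1/k}) edges have two. Hence |E_i| = O(n^{1/k} n_i).

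If v is i-small, its part in P(8^i) is at least twice as large as its part in P(8^i/n). Among the indices i in one residue class modulo ⌈log₈ n⌉, this happens at most log n times. Therefore Σ n_i = O(n log² n). ∎

### 3.2 Selecting Pairs in a Metric Space

We next give a subroutine that finds, for each point of a metric space, one scale at which its neighborhood can be connected cheaply.

The input is a metric space (C, d) with 1 ≤ N < n points, and radii σ_0, …, σ_J > 0. Define

r_0 = 0, r_{j+1} = 2r_j + 4σ_j, b_j = Δ^{2^j − 1}.

Thus b_0 = 1, b_{j+1} = Δb_j², and b_{J+1} ≥ Δ^k > N.

**Algorithm 2 (Select Pairs).** Start with U = C, and repeat the following round until U is empty.

1. For j = 0, …, J + 1, take a maximal graph Γ_j on U in which adjacent points are within distance r_j and all degrees are at most b_j. A point may be its own neighbor, which adds one to its degree. Let Z_j be the set of points of degree b_j.
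2. Take the largest j with |Z_j| ≥ 4^{−j}|U|.
3. Choose a set of *pivots* in U ∖ Z_{j+1} such that:
   - (a) at least |Z_j|/8 points of U are within r_j of a pivot;
   - (b) at most 16Δ|U| pairs of distinct pivots are within r_{j+1} of each other.
4. Select the pairs in (b). For every point of C within r_j + σ_j of a pivot, select the pair formed by the point and a nearest pivot.
5. Give *level* j to the points of U within r_j of a pivot, and remove them from U.

**Lemma 2.** *Algorithm 2 can be carried out deterministically in polynomial time and O(N + J) words, given access to d. It selects O(Δ⁴N) pairs, each at distance at most r_{J+1}. Every point x receives a level j ≤ J, and any two points of C within σ_j of x are joined by a chain of selected pairs of total length at most 2r_{j+1}.*

*Proof.* We have Z_0 = U and Z_{J+1} = ∅. So step 2 chooses some j ≤ J, and |Z_{j+1}| < |Z_j|/4.

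*Claim: The pivots required in step 3 exist.*

*Proof of claim:* Put U′ = U ∖ Z_{j+1}. At most b_j|Z_{j+1}| ≤ b_j|Z_j|/4 ordered pairs in Z_j × Z_{j+1} are adjacent in Γ_j. Hence at least half of the points of Z_j have at least m = ⌈b_j/2⌉ neighbors in U′. Let W be the set of these points.

Choose the points of U′ as pivots pairwise independently, each with the same probability q ∈ [1/(2m), 1/m]. By inclusion–exclusion on m of its neighbors, a point of W has a pivot as a neighbor with probability at least

mq − (mq)²/2 ≥ 3/8.

Consequently at least |W|/4 points have one with probability at least 1/6. This event implies (a).

By the maximality of Γ_{j+1}, any two points of U′ within distance r_{j+1} are adjacent in Γ_{j+1}. So the expected number of pairs in (b) is at most

|U| b_{j+1} q²/2 ≤ 2Δ|U|.

Thus (b) fails with probability at most 1/8. Since 1/8 < 1/6, the claim follows.

To find the pivots, label the points by distinct residues modulo a prime p ∈ [N, 2N]. Choose y when (sy + t) mod p < ⌊p/m⌋, and try all p² pairs (s, t). The graphs Γ_j need not be stored. Each can be regenerated by scanning the pairs of points in a fixed order with a degree counter for each point. Selected pairs are reported as they are found.

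A round removes at least a 4^{−J}/8 fraction of U, so there are O(k² log n) rounds. Each selects at most 17ΔN pairs, all at distance at most r_{J+1}. The total is O(Δ⁴N).

Finally, suppose that x receives level j, and let y and z be within σ_j of x. In that round, both are within r_j + σ_j of a pivot. Their nearest pivots are therefore within 2(r_j + σ_j) + 2σ_j = r_{j+1} of each other, so they coincide or form a selected pair. The resulting chain from y to z has length at most 2r_{j+1}. ∎

### 3.3 Thinning the Summary

Algorithm 2 selects too many pairs to be run on all vertices. We first use ball growing, in the manner of Awerbuch [3], to reduce the problem to a small set of centers.

Fix ρ ≥ 2 and α ≥ 1, and put

Λ = Δ⁷, h = ⌈log_ρ Λ⌉, τ = 82(h + 1), a = α + τ.

We define the radii for Algorithm 2 together with the r_j. Given r_j, let s_j be the largest power of two not exceeding max(1, r_j/a), and set σ_j = s_j + 2τ. Then

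r_j < 2a s_j and r_{j+1} = 2r_j + 4s_j + 8τ. (1)

Since s_j ≤ 1 + r_j/a, we have r_{j+1} ≤ (2 + 4/a) r_j + 12τ. Therefore

r_{J+1} ≤ 12τ(2 + 4/a)^{J+1} = O(τk · k^{3/α}). (2)

**Algorithm 3 (Light Spanner).** Run Algorithm 1 and set H = T. For each class i in increasing order, put L = 8^i and perform the following stage. A stage with E_i empty does nothing.

1. Call an edge of E_i *active* if its ends are more than 20L apart in H. Among the ends of active edges, choose a maximal set X_i of vertices that are pairwise more than 20L apart in H. Assign each end of an active edge to a member of X_i within distance 20L. Then, for each x ∈ X_i, add to H one active edge (x, x̄).
2. Form an unweighted graph on X_i, joining two distinct nodes when some active edge has its ends assigned to them. To *buy* an edge of this graph is to add one such active edge to H. While nodes remain:
   - (a) Pick a remaining node x. Let B_r be its ball of radius r in the graph on the remaining nodes. Take the least r for which |B_r| ≥ Λ or |B_{r+1}| ≤ ρ|B_r|.
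   - (b) If |B_r| ≥ Λ, call x a *center*, call B_r *large*, and buy a breadth-first tree of B_r rooted at x. Otherwise buy such a tree of B_{r+1}.
   - (c) Remove the nodes of B_r.
3. For every node with a neighbor in a large ball, buy one edge to such a neighbor.
4. If there are centers, run Algorithm 2 on them with the metric d = d_{H∪E_i}/L. For each selected pair, add to H a shortest path between its points in H ∪ E_i.

A stage adds only edges of E_i, so the metric d does not change during the stage.

**Lemma 3.** *Stage i adds O(ρ|X_i|) edges.*

*Proof.* Steps 1 and 3 add at most 2|X_i| edges. An iteration of step 2 adds at most ρ|B_r| edges and removes |B_r| nodes.

The large balls are disjoint, so the number N of centers is at most |X_i|/Λ. An edge of E_i has weight more than L/8, so a path in step 4 contains at most 8r_{J+1} such edges. Since a ≥ 2, inequality (2) gives r_{J+1} = O(τk²) = O(Δ³). By Lemma 2, step 4 adds O(Δ⁷N) = O(|X_i|) edges. ∎

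Call an i-step *cheap* if its ends are within τL in H after step 3 of stage i, and *costly* otherwise.

**Lemma 4.** *After step 3, each end of a costly i-step is within τL of a center in H.*

*Proof.* Steps given by T are cheap. So are inactive edges, and active edges whose ends are assigned to the same node. Consider an active edge whose ends are assigned to distinct nodes x and y.

A bought edge puts its two nodes within 41L in H. Every radius r chosen in step 2 is at most h, since otherwise |B_h| ≥ ρ^h ≥ Λ.

Consider the first removed ball B_r that contains x or y, and suppose that it contains x. If this ball is not large, then y ∈ B_{r+1}. The ends of our edge are then within (40 + 41(2h + 1))L ≤ τL, so the edge is cheap.

If the ball is large, then x is within h bought edges of a center. By step 3, y is within h + 1 bought edges of a center. Both ends of our edge are therefore within (20 + 41(h + 1))L ≤ τL of a center. ∎

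**Lemma 5.** *After stage i, two vertices joined by a walk of at most 4k i-steps are at distance O(ak + r_{J+1}) · L in H.*

*Proof.* Measure distances in units of L. Number the steps of the walk 1, …, m. Each has length at most 1 in d. For an end v of a costly step, let c(v) be a center given by Lemma 4.

Take a costly step with first vertex v, and let j be the level of c(v). The *block* of this step is the interval {t s_j + 1, …, (t + 1)s_j}, with t an integer, that contains its number.

Within this block, let y be the first vertex of the first costly step, and let z be the last vertex of the last costly step. Both c(y) and c(z) are within s_j + 2τ = σ_j of c(v) in d. Lemma 2 and step 4 give

d_H(y, z) ≤ 2τ + 2r_{j+1}. (3)

The steps of the block before y and after z are cheap.

If some block contains the whole walk, (3) bounds the required distance by 4kτ + 2τ + 2r_{J+1}, and we are done.

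Otherwise every block has size less than m, and so lies in {1, …, 2m}. By (1) and (3), the part of the walk in a block of size s_j can be replaced by a path in H of length at most

τs_j + 2τ + 2r_{j+1} ≤ 35a s_j.

The blocks are dyadic intervals, so the maximal ones are disjoint. They contain every costly step, and their sizes sum to at most 2m. Each remaining step costs at most τ. The distance is therefore at most 70am + τm = O(ak). ∎

### 3.4 Size and Weight

It remains to sum the bound of Lemma 3 over the stages. Let H_i be the graph H at the start of stage i. The only added edges that the next two proofs use are the edges (x, x̄) of step 1.

**Lemma 6.** *Σ_i |X_i| ≤ 2n.*

*Proof.* Let p_i be the largest size of a set of vertices that are pairwise more than 20 · 8^i apart in H_i. Since p_i ≤ n, it suffices to show that p_i ≥ p_{i+1} + |X_i|/2.

Put L = 8^i, and let Q attain p_{i+1}. Its vertices are more than 160L apart in H_{i+1}, and hence in H_i. Call q ∈ Q *near* if d_{H_i}(q, x) ≤ 20L for some x ∈ X_i.

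For such q and x, the vertex x̄ is assigned to some x′ ∈ X_i. We have x′ ≠ x because (x, x̄) is active. Both x and x′ are within 41L of q in H_{i+1}. Distinct near vertices therefore give disjoint pairs {x, x′}, so at most |X_i|/2 vertices are near.

The other vertices of Q, together with X_i, are pairwise more than 20L apart in H_i. This proves the inequality. ∎

**Lemma 7.** *Σ_i 8^i |X_i| ≤ 3w(T).*

*Proof.* We regard a finite tree with positive edge lengths as a union of line segments, and write |S| for the total length of such a tree S. At the start of stage i, with L = 8^i, we maintain a tree S and a map f: V → S satisfying

d_{H_i}(u, v) ≤ d_S(f(u), f(v)) + 2L for all u, v ∈ V. (4)

Initially S = T and f is the identity. We show that (4) can be restored for the next stage while |S| decreases by at least L|X_i|/3. The lemma then follows by summing.

If X_i is empty, no change is needed. Otherwise S has diameter more than 18L, and we proceed in three steps.

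*Trimming.* Let S′ be the set of midpoints of simple paths of length 2L in S. A point between two such midpoints is also one, so S′ is a subtree.

Every point p of S is within L of S′. Indeed, if its nearest point q ∈ S′ were farther away, the points just beyond q in the direction of p would also be midpoints. Let f′(v) be the point of S′ nearest to f(v). Then

d_{H_i}(u, v) ≤ d_{S′}(f′(u), f′(v)) + 4L. (5)

In particular, S′ is not a single point. Let λ be its number of leaves. Each leaf is the midpoint of a path of length 2L, one half of which meets S′ only at that leaf. These halves are disjoint, so

|S′| ≤ |S| − λL.

*Exchanging.* By (5), the points f′(x), for x ∈ X_i, are more than 16L apart. Each f′(x) is also more than 16L from f′(x̄). Let D_x be the closed ball of radius 6L around f′(x) in S′. These balls are disjoint.

The tree S′ has fewer than 2λ leaves and branch points together. Discard every x whose ball contains one. For each remaining x, the ball D_x consists of two unbranched arms of length 6L.

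On the remaining nodes, draw an arc from x to y if f′(x̄) ∈ D_y. There are no loops, and all out-degrees are at most one, so the underlying graph is 3-colorable. Hence it has an independent set Y with

|Y| ≥ (|X_i| − 2λ)/3.

For each x ∈ Y in turn, join f′(x) to f′(x̄) by a new segment of length 5L. This closes a cycle. The only endpoint of a new segment in D_x is f′(x), so the cycle contains a whole arm of D_x. Delete the interior of that arm. The result is again a tree, and it is shorter by L. None of the points f′(y) and f′(ȳ), for y ∈ Y, is deleted.

The final tree S″ satisfies

|S| − |S″| ≥ (λ + |Y|)L ≥ L|X_i|/3.

*Restoring (4).* If f′(v) was deleted from D_x, put f″(v) = f′(x). Otherwise put f″(v) = f′(v). This moves each image by at most 6L in S′.

The path in S″ from f″(u) to f″(v) consists of some number t of new segments and t + 1 possibly trivial paths in S′. Each new segment corresponds to an edge (x, x̄) of H_{i+1}, of weight at most L. Apply (5) to each of the t + 1 paths, allowing 6L at each end of the whole path for the moved images. This gives

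d_{H_{i+1}}(u, v) ≤ (d_{S″}(f″(u), f″(v)) − 5Lt) + 4L(t + 1) + Lt + 12L

= d_{S″}(f″(u), f″(v)) + 16L.

Since 16L = 2 · 8^{i+1}, this is (4) for the next stage. ∎

**Theorem 1.** *Let k be an integer with 1 ≤ k ≤ log n/log log n, and let ρ ≥ 2 and α ≥ 1. For a connected graph with positive weights, Algorithm 3 deterministically constructs, in one pass, a spanner with O(ρn) edges, lightness O(ρ), and stretch*

O(αk + k^{3/α}(k + log_ρ n)).

*In particular, α = log(2k) gives stretch O(k log(2k) + log_ρ n). The algorithm uses O(n^{1+1/k} log² n) words and polynomial time.*

*Proof.* By Lemmas 3 and 6, the algorithm adds O(ρn) edges to T. An edge added in stage i has weight at most 8^i. By Lemmas 3 and 7, the added edges therefore have total weight O(ρ · w(T)).

An edge of G of class i has weight more than 8^{i−1}. By Lemmas 1 and 5, its ends are within O(ak + r_{J+1}) · 8^i in H. Since log Δ = O((log n)/k), we have τk = O(k + log_ρ n). The stretch now follows from (2) and a = α + τ.

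Lemma 1 bounds the space during the pass. Afterwards H is a subgraph of the summary. All distances can be recomputed from the summary when needed, and Algorithm 2 uses O(n) further words. ∎

## 4 Consequences and Lower Bounds

### 4.1 Choices of Parameters

In the following corollaries the input is again connected with positive weights, and the algorithms are deterministic and run in polynomial time. The first answers the question of the introduction.

**Corollary 1.** *One pass and O(n log³ n) words suffice to construct an O(log n)-spanner with O(n) edges and constant lightness.*

*Proof.* In Theorem 1, take k = ⌊log n/log log n⌋, ρ = 2 and α = log(2k). Then n^{1/k} = O(log n) and k log(2k) = O(log n). ∎

The reweighting idea of Bartal, Filtser and Neiman [4] brings the lightness arbitrarily close to one. The resulting stretch matches the bound proved for the sorted greedy algorithm in [15].

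**Corollary 2.** *For 0 < δ ≤ 1, one pass and O(n log³ n) words suffice to construct an O((log n)/δ)-spanner with O(n) edges and lightness at most 1 + δ.*

*Proof.* Use the parameters of Corollary 1. After the pass, multiply the weights in T by η = cδ, where c > 0 is a small constant. Leave the weights in the sets E_i unchanged, treating an edge that lies in both as two copies.

Every i-step remains an i-step, and Lemmas 3–7 hold for any spanning tree. The added edges therefore weigh O(η · w(T)), which is at most δ · w(T) for small c. Restoring the weights of T multiplies distances by at most 1/η. ∎

We can also let the lightness grow with the space.

**Corollary 3.** *For an integer k with 4 ≤ k ≤ log n/log log n, one pass and O(n^{1+1/k} log² n) words suffice to construct a spanner with O(n^{1+1/k}) edges, lightness O(n^{1/k}), and stretch O(k log k/log log k).*

*Proof.* Take ρ = n^{1/k} and α = 6 log k/log log k, so that k^{3/α} = √(log k). ∎

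For comparison, running the greedy algorithm on the summary gives stretch O(k²) at this lightness.

### 4.2 Lower Bounds

The relevant lower bounds are standard. For large n and 2 ≤ ρ ≤ n^{1/4}, there is a connected unweighted graph with more than ρn edges and girth Ω(log_ρ n) [7]. Removing any edge makes the stretch at least the girth minus one. So lightness O(ρ), or a bound of O(ρn) edges, forces stretch Ω(log_ρ n) in the worst case, with any amount of space.

Hence Corollary 1 is optimal up to constant factors. So is Theorem 1, with α = log(2k), whenever k log(2k) = O(log_ρ n).

The space imposes a separate limit. The subgraphs of such a graph that contain a fixed spanning tree are their own only spanners of small stretch. A deterministic algorithm with small stretch must therefore end in a different memory state on each of them. It follows that n^{1+O(1/k)} bits force stretch Ω(k). See [13, 14] for the corresponding bounds on estimating distances.

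Corollary 3 exceeds this lower bound by a factor of O(log k/log log k). We have not closed that gap.

## 5 Conclusion

For connected graphs with positive weights, one unsorted semi-streaming pass gives logarithmic stretch, linear size and constant lightness together. Up to constant factors, sorting gives no advantage at these parameters.

It remains open whether n^{1+1/k} · polylog n space allows stretch O(k) with lightness O(n^{1/k}) for every k. Our constants are large, so it is also open whether the greedy stretch (2k − 1)(1 + ε) is attainable with that space and lightness. Finally, we have only shown that the computation after the pass takes polynomial time, and a near-linear implementation would be of interest.
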